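\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lE}[1]{\underline{\mathbb{E}}_{\mathcal{T}}^{\mathrm{#1}}}
\newcommand{\uE}[1]{\overline{\mathbb{E}}_{\mathcal{T}}^{\mathrm{#1}}}
\newcommand{\PH}{\mathcal{P}_{\mathcal{T}}^{\mathrm{H}}}
\newcommand{\PI}{\mathcal{P}_{\mathcal{T}}^{\mathrm{I}}}
\newcommand{\lK}{\underline{K}}
\newcommand{\uK}{\overline{K}}
\newcommand{\lv}{\underline{v}}
\newcommand{\uv}{\overline{v}}
\newcommand{\lw}{\underline{w}}
\newcommand{\uw}{\overline{w}}

\title{Hitting Times and Probabilities for Imprecise Markov Chains:\\ A Short Proof}
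\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krak, T'Joens and De Bock proved that three notions of imprecise Markov chain lead to the same lower and upper expected hitting times and hitting probabilities. They also showed that these four quantities are the minimal non-negative solutions of non-linear systems, and that three of them are attained by homogeneous Markov chains. We give a short proof of all of these statements, directly from the definitions. It treats times and probabilities together, allows infinite expected hitting times, and assumes no theorems about game-theoretic expectations. It also shows that the set of transition matrices need not be convex.
\end{abstract}

\section{Introduction}

Two of the first things one computes for a Markov chain are the probability that it ever enters a given set of states, and the expected time until it does. For a homogeneous chain, each is the minimal non-negative solution of a linear system~\cite{norris}.

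In an \emph{imprecise Markov chain}~\cite{chq}, a set $\T$ of transition matrices takes the place of a single one, and inferences become lower and upper bounds. There are three ways to read such a set. One unknown element of $\T$ may govern every transition. The element may instead change with the history of the process. Or $\T$ may just determine which bets on the next state are available, as in the game-theoretic probability of Shafer and Vovk~\cite{sv}.

Krak, T'Joens and De Bock~\cite[Theorems~12 and~18]{ktd} proved that the three readings give the same bounds on expected hitting times and hitting probabilities, and that each bound except the upper hitting probability is attained by a homogeneous chain. They also characterised the bounds as minimal non-negative solutions of non-linear systems~\cite[Corollaries~13 and~19]{ktd}; a similar system for hitting times appeared earlier in~\cite{cbl}. Their proof relies on continuity theorems for game-theoretic expectations, for which see~\cite{tdc}, and on appendices with more than fifty auxiliary statements. Most of these serve two separate arguments, one for each upper bound.

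Here we prove the whole result, stated as Theorem~\ref{thm:main} and Corollary~\ref{cor:main} below, using only compactness, monotone convergence and Fatou's lemma. Two devices keep the proof short. The first is the discounted envelope $\sup_n\beta^nv^{(n)}$ of the usual recursive approximations $v^{(n)}$. For the lower bounds it supplies a betting strategy, and for the upper bounds it supplies a nearly optimal homogeneous chain. The second is the upper probability $u$ of never hitting the target. To attain the upper expected hitting time, we choose rows that maximise the expectation of $u$ where $u>0$, and that of the upper hitting time where $u=0$.

The original proof is the only complete one that we know of. Later work on computing and relating these quantities~\cite{krak,srqk,sqk} invokes the result. T'Joens and De Bock~\cite{td} proved that the second and third readings agree on a much larger class of functions, but this does not cover the reduction to homogeneous chains. For hitting probabilities under interval constraints, such a reduction is also known in model checking~\cite{bart}.

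Several of our steps are adapted from dynamic programming, a connection that was suggested in~\cite{ktd}. Discounting to obtain nearly optimal stationary policies goes back to Blackwell~\cite{blackwell}. The attainment of the lower bounds follows Strauch~\cite{strauch}, with a compactness argument as in Sch\"al~\cite{schal} and Bertsekas~\cite{bertsekas}. Turning a one-step inequality into a supermartingale is the method of Dubins and Savage~\cite{ds}. The geometric estimate in Proposition~\ref{prop:attain} is familiar from stochastic shortest path problems~\cite{bt}, and setting aside the states with $u>0$ is customary when there are finitely many actions~\cite{fknp}. Our contribution is the short argument assembled from these ideas; no result from these works is assumed.

\section{Preliminaries}

Let $\X$ be a finite non-empty set of states. Functions on $\X$ are viewed as vectors, and inequalities, products, limits, suprema and infima of such functions are pointwise. We write $\I_B$ for the indicator of $B\subseteq\X$. With the convention $0\cdot(+\infty)=0$, a non-negative matrix acts on functions with values in $\mathbb{R}\cup\{+\infty\}$, and this action commutes with non-decreasing limits.

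\subsection{Measure-Theoretic Imprecise Markov Chains}

We fix a non-empty closed, hence compact, set $\T$ of row-stochastic matrices on $\X$. We assume that $\T$ has \emph{separately specified rows}: a matrix belongs to $\T$ as soon as each of its rows is the corresponding row of some element of $\T$. These are the assumptions of~\cite{ktd}, with convexity left out. The lower and upper transition operators are $\underline{T}f:=\inf_{T\in\T}Tf$ and $\overline{T}f:=\sup_{T\in\T}Tf$. By optimising each row over the compact set $\T$ and then combining the rows, we see that
\begin{equation}\label{eq:select}
\text{for every real-valued $f$ there are $S,T\in\T$ with $Sf=\underline{T}f$ and $Tf=\overline{T}f$.}
\end{equation}

Let $\Omega$ be the set of paths $x_0x_1x_2\cdots$ in $\X$, with the product $\sigma$-algebra and coordinates $X_0,X_1,\dots$. A \emph{situation} is a finite string $x_{0:n}=x_0\cdots x_n$ with $n\geq0$. A stochastic process $P$ specifies, in every situation, a mass function $P(\cdot\mid x_{0:n})$ for the next state. Together with a starting state $x$, these determine a probability measure on $\Omega$, with expectation $\E_P[\,\cdot\mid X_0=x]$. We write $\E_P[\,\cdot\mid X_0]$ for the resulting function of $x$. Initial distributions play no role.

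The set $\PI$ consists of the processes for which every $P(\cdot\mid x_{0:n})$ equals $T(x_n,\cdot)$ for some $T\in\T$, which may depend on $x_{0:n}$. Its subset $\PH$ consists of the homogeneous Markov chains $P_T$, which use the same $T\in\T$ in all situations. We let $\lE{I}$ and $\uE{I}$ be the infimum and supremum of $\E_P$ over $\PI$, and define $\lE{H}$ and $\uE{H}$ from $\PH$ in the same way.

\subsection{Hitting Times and Probabilities}

Fix $A\subseteq\X$. The hitting time is $H_A:=\inf\{n\geq0: X_n\in A\}$, with $\inf\emptyset=+\infty$. The hitting probability is the expectation of the indicator $G_A$ of $\{H_A<+\infty\}$. To handle both at once, let $r$ be either $\I_{A^c}$ or $\I_A$, and put
\[
W_n:=\prod_{t<n}\I_{A^c}(X_t)
\qquad\text{and}\qquad
F:=\sum_{n\geq0}W_n\,r(X_n).
\]
Since $W_n$ is the indicator of $\{H_A\geq n\}$, we have $F=H_A$ if $r=\I_{A^c}$, and $F=G_A$ if $r=\I_A$.

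For $T\in\T$, let $K_T$ be the matrix $T$ with its rows in $A$ replaced by zero. Thus $K_Tf=\I_{A^c}\cdot Tf$, and we similarly put $\lK f:=\I_{A^c}\cdot\underline{T}f$ and $\uK f:=\I_{A^c}\cdot\overline{T}f$. Summing over the first $n$ transitions gives $\E_{P_T}[W_n\,r(X_n)\mid X_0]=K_T^nr$. By monotone convergence,
\begin{equation}\label{eq:series}
v_T:=\E_{P_T}[F\mid X_0]=\sum_{n\geq0}K_T^nr.
\end{equation}

\subsection{Game-Theoretic Imprecise Markov Chains}

A \emph{supermartingale} is a map $\M$ from situations to $\mathbb{R}\cup\{+\infty\}$ that is bounded below and satisfies $[\overline{T}\M(x_{0:n}\,\cdot)](x_n)\leq\M(x_{0:n})$ in every situation. Equivalently,
\begin{equation}\label{eq:super}
\sum_{y\in\X}T(x_n,y)\,\M(x_{0:n}y)\leq\M(x_{0:n})
\qquad\text{for all $T\in\T$ and all $x_{0:n}$.}
\end{equation}
For an extended real-valued function $f$ on $\Omega$, the game-theoretic upper expectation is
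\[
\uE{V}[f\mid X_0=x]:=\inf\Bigl\{\M(x):\ \liminf_{n}\M(X_{0:n})\geq f\text{ on all paths starting in $x$}\Bigr\},
\]
where $\M$ ranges over supermartingales.\footnote{The definition in~\cite[Appendix~A]{ktd} also imposes an inequality in the empty situation $\Box$. It can always be met by setting $\M(\Box)=+\infty$, so it does not affect this infimum.} The lower expectation is $\lE{V}[f\mid X_0]:=-\uE{V}[-f\mid X_0]$. The three models are ordered, for a standard reason.

\begin{lemma}\label{lem:order}
For every $T\in\T$,
\begin{align*}
\lE{V}[F\mid X_0]&\leq\lE{I}[F\mid X_0]\leq\lE{H}[F\mid X_0]\leq v_T,\\
\uE{V}[F\mid X_0]&\geq\uE{I}[F\mid X_0]\geq\uE{H}[F\mid X_0]\geq v_T.
\end{align*}
\end{lemma}
\begin{proof}
As $P_T\in\PH\subseteq\PI$, only the first inequality in each line needs proof. Let $P\in\PI$ and $f\in\{F,-F\}$, and let $\M$ be admissible in the definition of $\uE{V}[f\mid X_0=x]$. By~\eqref{eq:super} and induction, $\E_P[\M(X_{0:n})\mid X_0=x]\leq\M(x)$ for all $n$. Since $\M$ is bounded below, Fatou's lemma gives $\E_P[f\mid X_0=x]\leq\M(x)$. Now take the infimum over $\M$ and the supremum over $P$.
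\end{proof}

\section{Characterisation and Invariance}

We first construct candidates $\lv$ and $\uv$ for the lower and upper expectation of $F$. We then show that they enclose the game-theoretic bounds, and that homogeneous chains attain or approach them. Lemma~\ref{lem:order} will then force all three models to agree.

\subsection{The Recursive Scheme}

Let $K$ be any of the operators $K_T$, $\lK$ and $\uK$. Each is monotone and positively homogeneous, and satisfies $K1=\I_{A^c}\leq1$. Define
\[
v^{(0)}:=0,\qquad v^{(n+1)}:=r+Kv^{(n)}.
\]
By induction, this sequence is non-decreasing and $0\leq v^{(n)}\leq n$. Its limit and, for $0<\beta<1$, its \emph{discounted envelope} are
\[
v:=\sup_{n\geq0}v^{(n)}
\qquad\text{and}\qquad
w_\beta:=\sup_{n\geq0}\beta^nv^{(n)}.
\]
We underline these symbols when $K=\lK$ and overline them when $K=\uK$. When $K=K_T$, the limit is $v_T$, by~\eqref{eq:series}.

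\begin{lemma}\label{lem:scheme}
\textup{(i)} If $g\colon\X\to[0,+\infty]$ satisfies $r+Kg\leq g$, then $v\leq g$.

\textup{(ii)} The function $w_\beta$ is real-valued, satisfies $w_\beta\leq r+\beta Kw_\beta$, and tends to $v$ as $\beta\uparrow1$.
\end{lemma}
\begin{proof}
For (i), induction gives $v^{(n)}\leq g$ for all $n$. For (ii), finiteness follows from $v^{(n)}\leq n$, and convergence from $\beta^nv^{(n)}\leq w_\beta\leq v$. The inequality holds because $v^{(0)}=0$ and, for all $n\geq0$,
\[
\beta^{n+1}v^{(n+1)}=\beta^{n+1}r+\beta K\bigl(\beta^nv^{(n)}\bigr)\leq r+\beta Kw_\beta.\qedhere
\]
\end{proof}

Next, both candidates are fixed points of their schemes.

\begin{lemma}\label{lem:fixed}
We have $\uv=r+\uK\uv$ and $\lv=r+\lK\,\lv$. Moreover, $v_T\leq\lv$ for some $T\in\T$.
\end{lemma}
\begin{proof}
The first equation is an exchange of suprema:
\[
\uv=\sup_n\sup_{T\in\T}\bigl(r+K_T\uv^{(n)}\bigr)=\sup_{T\in\T}\bigl(r+K_T\uv\bigr)=r+\uK\uv.
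\]
For the second, consider the sets $\{T\in\T: r+K_T\lv^{(n)}\leq\lv\}$. They decrease with $n$, they are closed because $\lv^{(n)}$ is real-valued, and they are non-empty by~\eqref{eq:select}, since $\lv^{(n+1)}\leq\lv$. By compactness, some $T$ lies in all of them. Letting $n\to\infty$ gives $r+K_T\lv\leq\lv$, so $v_T\leq\lv$ by Lemma~\ref{lem:scheme}(i). Finally,
\[
\lv=\sup_n\bigl(r+\lK\,\lv^{(n)}\bigr)\leq r+\lK\,\lv\leq r+K_T\lv\leq\lv.\qedhere
\]
\end{proof}

\subsection{Bounds for the Game-Theoretic Model}

One formula provides the supermartingales for both bounds.

\begin{proposition}\label{prop:game}
$\lv\leq\lE{V}[F\mid X_0]$ and $\uE{V}[F\mid X_0]\leq\uv$.
\end{proposition}
\begin{proof}
For $g\colon\X\to[0,+\infty]$ and $0<\beta\leq1$, define
\[
\M(x_{0:n}):=\sum_{t<n}\beta^tW_t\,r(x_t)+\beta^nW_n\,g(x_n),
\]
with the $W_t$ evaluated along $x_{0:n}$. Then $\M\geq0$ and $\M(x)=g(x)$. For every $T\in\T$,
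\begin{equation}\label{eq:step}
\sum_{y\in\X}T(x_n,y)\,\M(x_{0:n}y)=\sum_{t<n}\beta^tW_t\,r(x_t)+\beta^nW_n\,[r+\beta K_Tg](x_n).
\end{equation}

First take $\beta=1$ and $g=\uv$. By Lemma~\ref{lem:fixed}, $r+K_Tg\leq g$ for all $T\in\T$, so~\eqref{eq:step} shows that $\M$ is a supermartingale. Since $g\geq0$, we have $\liminf_n\M(X_{0:n})\geq F$ on every path. Hence $\uE{V}[F\mid X_0]\leq\uv$.

Now take $\beta<1$ and $g=\lw_\beta$. By Lemma~\ref{lem:scheme}(ii), $g$ is real-valued and $r+\beta K_Tg\geq g$ for all $T\in\T$. So $\M$ is bounded, and~\eqref{eq:step} shows that $-\M$ is a supermartingale. On every path, $\M(X_{0:n})$ converges to $\sum_t\beta^tW_t\,r(X_t)\leq F$. Hence $\uE{V}[-F\mid X_0]\leq-g$, that is, $\lw_\beta\leq\lE{V}[F\mid X_0]$. Let $\beta\uparrow1$.
\end{proof}

\subsection{Upper Bounds and Homogeneous Chains}

Lemma~\ref{lem:fixed} already gives a homogeneous chain for $\lv$. For $\uv$, we use the discounted envelope once more.

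\begin{proposition}\label{prop:approx}
$\uv\leq\sup_{T\in\T}v_T$.
\end{proposition}
\begin{proof}
Let $0<\beta<1$. By Lemma~\ref{lem:scheme}(ii) and~\eqref{eq:select}, there is a $T\in\T$ with $\uw_\beta\leq r+\beta K_T\uw_\beta$. Iterating this inequality gives
\[
\uw_\beta\leq\sum_{t<n}\beta^tK_T^tr+\beta^nK_T^n\uw_\beta\leq v_T+\beta^n\max\uw_\beta
\]
for all $n$. Hence $\uw_\beta\leq v_T\leq\sup_{S\in\T}v_S$, and we let $\beta\uparrow1$.
\end{proof}

For hitting probabilities this supremum need not be attained; see~\cite[Example~1]{sqk}. For hitting times, one matrix attains it in all starting states.

\begin{proposition}\label{prop:attain}
If $r=\I_{A^c}$, then $\uv\leq v_T$ for some $T\in\T$.
\end{proposition}
\begin{proof}
Since $\uK1=r\leq1$, the sequence $\uK^n1$ decreases to a limit $u$ with $0\leq u\leq r$. We have $\uK u=u$, because $|\uK f-\uK g|\leq\max|f-g|$ for real-valued $f$ and $g$.

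Let $Z:=\{x\in\X:u(x)=0\}$. For every $T\in\T$ we have $K_Tu\leq u$, so $K_T(x,y)=0$ whenever $x\in Z$ and $y\notin Z$. Consequently, the values of $K_Tf$ and $\uK f$ on $Z$ depend only on the values of $f$ on $Z$, and we may iterate relations that hold only on $Z$. Choose $m\geq1$ such that $\uK^m1\leq\frac12$ on $Z$. Then $\uK^{jm}1\leq2^{-j}$ on $Z$ for all $j\geq0$. As $\uK$ is subadditive, induction gives $\uv^{(n)}\leq\sum_{t<n}\uK^t1$, and therefore
\[
\uv\leq\sum_{t\geq0}\uK^t1\leq m\sum_{j\geq0}2^{-j}=2m\qquad\text{on $Z$.}
\]

Apply~\eqref{eq:select} to the real-valued functions $\I_Z\cdot\uv$ and $u$, and combine the rows, to obtain a $T\in\T$ with
\[
K_T\uv=\uK\uv\quad\text{on $Z$}
\qquad\text{and}\qquad
K_Tu=\uK u\quad\text{outside $Z$.}
\]
Then $K_Tu=u$ everywhere, since both sides vanish on $Z$. By~\eqref{eq:series} and $r\geq u$,
\[
v_T\geq\sum_{n\geq0}K_T^nu=\sum_{n\geq0}u=+\infty\qquad\text{outside $Z$.}
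\]
On $Z$, Lemma~\ref{lem:fixed} gives $\uv=r+K_T\uv$. Iterating this, we find
\[
\uv=\sum_{t<n}K_T^tr+K_T^n\uv\leq v_T+2m\,\uK^n1\qquad\text{on $Z$,}
\]
and the last term tends to zero there.
\end{proof}

\subsection{Lower and Upper Hitting Times and Probabilities}

Combining these bounds gives the theorem of Krak, T'Joens and De Bock.

\begin{theorem}\label{thm:main}
Let $\T$ be a non-empty closed set of transition matrices with separately specified rows, let $A\subseteq\X$, and let $F$ be $H_A$ or $G_A$. Then
\begin{align}
\lE{V}[F\mid X_0]&=\lE{I}[F\mid X_0]=\lE{H}[F\mid X_0]=\lv,\label{eq:lower}\\
\uE{V}[F\mid X_0]&=\uE{I}[F\mid X_0]=\uE{H}[F\mid X_0]=\uv.\label{eq:upper}
\end{align}
There is a $P\in\PH$ with $\E_P[F\mid X_0]=\lv$. If $F=H_A$, there is also a $P\in\PH$ with $\E_P[F\mid X_0]=\uv$.
\end{theorem}
\begin{proof}
Take $T$ as in Lemma~\ref{lem:fixed}. Lemma~\ref{lem:order} and Propositions~\ref{prop:game} and~\ref{prop:approx} give
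\begin{gather*}
\lv\leq\lE{V}[F\mid X_0]\leq\lE{I}[F\mid X_0]\leq\lE{H}[F\mid X_0]\leq v_T\leq\lv,\\
\uv\geq\uE{V}[F\mid X_0]\geq\uE{I}[F\mid X_0]\geq\uE{H}[F\mid X_0]=\sup_{S\in\T}v_S\geq\uv.
\end{gather*}
This proves~\eqref{eq:lower} and~\eqref{eq:upper}, and shows that $P_T$ attains $\lv$. It also shows that $v_S\leq\uv$ for all $S\in\T$, so the last claim follows from Proposition~\ref{prop:attain}.
\end{proof}

Write $\underline{h}_A$ and $\overline{h}_A$ for the common values in~\eqref{eq:lower} and~\eqref{eq:upper} when $F=H_A$, and $\underline{p}_A$ and $\overline{p}_A$ when $F=G_A$.

\begin{corollary}\label{cor:main}
The vectors $\underline{h}_A$, $\overline{h}_A$, $\underline{p}_A$ and $\overline{p}_A$ are the minimal solutions in $[0,+\infty]^{\X}$ of the respective systems
\begin{align*}
\underline{h}_A&=\I_{A^c}+\I_{A^c}\cdot\underline{T}\,\underline{h}_A, &
\overline{h}_A&=\I_{A^c}+\I_{A^c}\cdot\overline{T}\,\overline{h}_A,\\
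\underline{p}_A&=\I_{A}+\I_{A^c}\cdot\underline{T}\,\underline{p}_A, &
\overline{p}_A&=\I_{A}+\I_{A^c}\cdot\overline{T}\,\overline{p}_A.
\end{align*}
\end{corollary}
\begin{proof}
They are solutions by Lemma~\ref{lem:fixed}, and they lie below every non-negative solution by Lemma~\ref{lem:scheme}(i).
\end{proof}

\section{Summary and Discussion}

We have derived the invariance, attainment and minimality results of~\cite{ktd} from the definitions of the three models. The savings occur in three places. Lemma~\ref{lem:order} and Proposition~\ref{prop:game} replace the law of iterated expectations and the continuity theorems for game-theoretic expectations. Proposition~\ref{prop:approx} replaces the construction of a family of convex subsets of $\T$, with its reachability, matrix inversion and limit arguments; this is why convexity is no longer needed. Proposition~\ref{prop:attain} replaces the passage to an absorbing chain, the three-way classification of states, the inductions on path lengths and the appeal to a contraction theorem. In it, the single identity $K_Tu=u$ accounts for all states with an infinite upper expected hitting time.

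The proof also relates the two inferences to each other. For $r=\I_A$, induction gives $1-\lv^{(n)}=\uK^n1$, so the function $u$ in Proposition~\ref{prop:attain} is $1-\underline{p}_A$. We have therefore shown along the way that $\overline{h}_A(x)$ is finite if and only if $\underline{p}_A(x)=1$. This equivalence is due to Sangalli, Quaeghebeur and Krak~\cite[Theorem~2]{sqk}, who deduced it, for convex $\T$, from the attainment statement in~\cite{ktd}.

\end{document}
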